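# THE DEPTH OF BISECTION PARTITIONS OF A POLYHEDRAL CONVEX SET, AND NEARLY OPTIMAL LINEAR DECISION TREES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper asks how many successive bisections are needed to divide a polyhedral convex set into simplices. The question comes from the problem

$$\text{Minimize } f(x),\ \text{ subject to } x\in D\setminus G, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is concave, $D\subset\mathbb R^n_+$ is given by $m$ linear inequalities, and $G=\{x:g(x)<0\}$ with $g:\mathbb R^n\to\mathbb R$ convex. Tuy [16], extending a method of Ban [1], solves (P) by a branch-and-bound search in a tree of bisections. His finiteness proof rests on the estimate $mn$ for the depth of the tree that partitions $D$. We shall determine the best possible depth, for all $m$ and $n$, to within a factor $O(\log^2n)$.

Put $N=n+1$. After homogenization, $D$ becomes a cone

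$$M=\{y\in\mathbb R^N_+ : h_i(y)\ge0,\ i=1,\dots,m\},$$

the $h_i$ being linear forms. A *bisection* of a cone with $N$ linearly independent generators takes a positive combination of two generators and substitutes it for either of them, producing two subcones. A tree of bisections rooted at $\mathbb R^N_+$ is *admissible* if each leaf either lies in $M$ or has its interior disjoint from $M$. Let $\beta(n,m)$ be the least $T$ such that every system of $m$ real linear forms has an admissible tree of depth at most $T$.

THEOREM 1. *There are absolute constants $c,C>0$ such that, for all $n\ge3$,*

$$\tfrac14\,mn\le\beta(n,m)\le mn\qquad(1\le m\le n),$$

$$c\,\frac{n^2\log m}{\log n}\le\beta(n,m)\le C\,n^2\log n\,\log m\qquad(m\ge n).$$

Thus the order $mn$ is right while there are no more constraints than variables. Beyond that point the depth is logarithmic in $m$, and essentially quadratic in $n$.

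The upper bound depends on a result of wider scope. A *linear test* asks for the sign ($-$, $0$ or $+$) of a linear form at an unknown point. A *linear decision tree* is a deterministic adaptive scheme of such tests.

THEOREM 2. *For any $m\ge2$ linear forms on $\mathbb R^N$, $N\ge2$, with arbitrary real coefficients, there is a linear decision tree of depth $O(N\log N\log m)$ which determines the signs of all the forms at every point.*

This is the point location problem for an arrangement of hyperplanes. A count of cells shows that depth $\Omega(N\log(m/N))$ can be necessary. For $m\ge N^2$, Theorem 2 is therefore optimal to within a factor $O(\log N)$.

Trees of polynomial depth for point location go back to Meyer auf der Heide [14] and Meiser [13]. The method of Ezra and Sharir [6] gives depth $N^2\log m$, up to powers of $\log N$. This is the best earlier deterministic bound known to us for arbitrary coefficients. Kane, Lovett and Moran [9] obtained the bound of Theorem 2 for integer coefficients of magnitude polynomial in $N$. For arbitrary coefficients, Hopkins, Kane, Lovett and Mahajan [8] gave randomized trees, making $N(\log N)^{O(1)}\log m$ tests with bounded error, or an expected $N^{1+o(1)}\log m$ tests without error. A partition requires a single tree that is correct and shallow at every point.

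As for simplicial methods, Nast [15] counted the simplices produced by subdivision along a cutting plane, and Kuno and Ishihama [12] studied the convergence of related rules. We know of no earlier lower bound on the depth beyond what a count of faces gives, which is at most of order $n\log m$ for $m\ge n$.

Both theorems concern the existence of trees, and the work of choosing the next cut is not counted. The upper bound uses auxiliary cutting hyperplanes in addition to the constraints. In the lower bounds, an operation of [16] that moves several generators at once counts as one bisection for each generator moved.

Section 1 relates bisections to linear tests and settles the case $m\le n$. Section 2 treats point location when every hyperplane involves only two variables. In Section 3 we find coordinates in which half of the given forms show little cancellation. Section 4 combines these tools, proves Theorem 2 and returns to (P). The example of Section 5 gives the lower bound for large $m$.

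## 1. BASIC PROPERTIES

Logarithms are to base 2, and all implied constants are absolute.

A cone of the tree can be written as $S=\{y:\lambda_i(y)\ge0,\ i=1,\dots,N\}$ with independent linear forms $\lambda_i$. At the root these are the coordinates. In these terms a bisection chooses $p\ne q$ and $\theta>0$, and sets

$$\varphi=\lambda_p-\theta\lambda_q. \tag{1}$$

One successor has $\varphi$ in place of $\lambda_p$, and the other has $-\varphi$ in place of $\lambda_q$.

PROPOSITION 1. *Suppose a linear decision tree of depth $T$ determines the signs of $h_1,\dots,h_m$. Then there is an admissible tree of depth at most $nT$ in which $S\cap M$ is a face of $S$ for every leaf $S$.*

*Proof.* We use the rule of [1], [16]. If a form is positive on one generator and negative on another, bisect at their positive combination on which it vanishes. In both successors, the number of generators where the form is nonzero drops by one. After at most $n$ steps the form has constant sign on the interior of each subcone.

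Apply this to the first test of the decision tree, and continue in each subcone along the corresponding branch. In the end every $h_i$ has constant sign on the interior of each leaf $S$. Hence $S\cap M$ is the face on which those $h_i$ that are nonpositive on $S$ vanish. //

Testing $h_1,\dots,h_m$ in turn gives $\beta(n,m)\le mn$. Our lower bounds use transcendence degree, a classical device of algebraic complexity theory ([4], Chapter 5).

PROPOSITION 2. *If $1\le k\le\min(m,n)$, then $\beta(n,m)\ge k(N-k)$.*

*Proof.* Since constraints may be repeated, we can take $m=k$. Write $y=(u,v)\in\mathbb R^{N-k}\times\mathbb R^k$ and impose $v\ge Au$, where the entries of $A$ are positive and algebraically independent over $\mathbb Q$. Let $F=\{v=Au\}$.

The cone $M$ has interior points, so it is the union of the leaves that it contains. One such leaf $S$ meets $F$ in a set of dimension $N-k$. This set is a face of $S$, so $F$ is the common kernel of $k$ of the forms $\lambda_i$ defining $S$. By (1), the entries of $A$ then lie in the field generated by the numbers $\theta$ on the path to $S$. There must be at least $k(N-k)$ of these numbers. //

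The choice $k=\min(m,\lfloor N/2\rfloor)$ proves the first line of Theorem 1.

At a node of a decision tree, a point is *consistent* if it agrees with all the answers received. A sign is *settled* if it is the same at all consistent points. All consistent points lead to the same run, so whatever has been proved about the unknown point holds for each of them.

We shall use two standard facts. First, $r\ge p$ affine functions on $\mathbb R^p$ have at most

$$\sum_{i\le p}2^i\binom ri\le(2er/p)^p \tag{2}$$

sign vectors. The second is the $\varepsilon$-net theorem ([7], [3]). Let $\mu$ be a probability distribution on a finite set, and let $\mathcal F$ be a family of subsets having at most $\Pi$ different intersections with any set of at most $2r$ elements. If $r\ge8/\varepsilon$, the probability that $r$ independent draws from $\mu$ all miss some member of $\mathcal F$ of measure greater than $\varepsilon$ is at most

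$$2\,\Pi\,2^{-\varepsilon r/2}. \tag{3}$$

Probability will serve only to show that a suitable sample exists. The sample is then fixed, and it works for every unknown point.

## 2. COMPARING TWO VARIABLES AT A TIME

In this section the unknown is $z\in\mathbb R^p$, and a *comparison* asks for the sign of $z_i-z_j-c$, with $c$ a real constant. Later the $z_i$ will be logarithms of positive linear forms, so that comparisons will be linear tests.

A *relation* is an inequality $z_i\ge z_j+c$ or $z_i>z_j+c$, or one of the constants TRUE and FALSE. An inequality with $i=j$ is identified with its truth value. Any other inequality gives a lower bound for $z_i$ and an upper bound for $z_j$.

To *eliminate* $z_i$, we name a relation bounding it from below (the *floor*) and one bounding it from above (the *ceiling*). Either may be absent. Every relation is then transformed as follows.

I. If $z_i$ does not occur, the relation is unchanged.

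II. If $z_i$ is on the left, substitute for it the lower bound given by the floor, and make the inequality weak if the floor is strict. If there is no floor, the result is FALSE.

III. If $z_i$ is on the right, use the ceiling in the same way.

Wherever the floor and the ceiling hold, the transformed relation implies the original. The floor and the ceiling themselves become TRUE.

Suppose now that a list of relations is true at $z$. Take as floor a member giving the largest lower bound for $z_i$ at $z$, and as ceiling a member giving the smallest upper bound. In case of a tie, prefer a strict relation. Leave the floor or ceiling absent only if there is no candidate. With this choice, which we call *tight*, the transformed list is still true at $z$.

This is the elimination step of vertical decomposition [6]. Here it never puts more than two variables in a relation, so variables that occur rarely can be eliminated cheaply. We shall count the outcomes in the manner of Clarkson [5], and alternate contraction with fresh sampling, as in [10].

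PROPOSITION 3. *Let $\mu$ be a finitely supported distribution on relations in $p$ variables, and let $0<\varepsilon<1$. There is a deterministic procedure with $O(p/\varepsilon^2)$ comparisons which, for every $z$, produces a set $J$ of at most $p/2$ variables and a map $\rho\mapsto\rho'$ into the relations on $J$, such that*

(a) *$\rho'$ implies $\rho$ at every consistent point;*

(b) *the set of $\rho$ for which $\rho$ is true and $\rho'$ is false at $z$ has measure at most $\varepsilon$.*

*Proof.* Let $a\ge8/\varepsilon$ be an integer, and make $2ap$ independent draws from $\mu$. Test the relations drawn and list those that are true. Consider $i=1,\dots,p$ in this order. If $z_i$ occurs in more than $8a$ members of the current list, put it in $J$. Otherwise make a tight choice, using at most $8a$ comparisons, and eliminate $z_i$.

Let $\rho\mapsto\rho'$ be the composite transformation. At most $10ap$ comparisons are made, and (a) holds. The relations drawn have at most $4ap$ sides in all. A side carrying a variable of $J$ never receives another variable, so it is counted for at most one member of $J$. Hence $8a|J|\le4ap$, that is, $|J|\le p/2$.

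It remains to choose the draws so that (b) holds for all $z$. Define the *record* of a run to consist of the following data.

- The set $I$ of indices of the draws that served, after transformation, as a floor or a ceiling. Here $|I|\le2p$.
- For each variable, either the statement that it was put in $J$, or two numbers in $\{0,\dots,8a\}$. These give the positions of its floor and ceiling among the transformed draws from $I$ in which it occurs at that moment, with 0 meaning absent.

There are at most $(ea)^{2p}(8a+2)^{2p}\le(28a^2)^{2p}$ possible records. A record and the draws indexed by $I$ suffice to replay the eliminations. They therefore determine the map $\rho\mapsto\rho'$, without reference to $z$ or to the other draws.

Fix a possible record, condition on the draws indexed by $I$, and suppose the replay can be carried out. For $z\in\mathbb R^p$ let $Z(z)$ be the set described in (b). Whether $\rho\in Z(z)$ depends on the signs of two affine functions of $z$. By (2), the sets $Z(z)$ have at most $(8ea)^p$ intersections with any $2ap$ relations.

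At least $ap$ independent draws lie outside $I$. If the run at $z$ has this record, all of them miss $Z(z)$, because tight choices keep the list true. By (3), the probability that (b) fails for some $z$ is at most

$$2\left(28^2\cdot8e\,a^5\,2^{-\varepsilon a/2}\right)^p.$$

This is less than 1 for $a=\lceil C_0/\varepsilon^2\rceil$ with $C_0$ a large absolute constant. //

COROLLARY 1. *Given a list of $W$ comparisons in $p$ variables and a number $Q\ge2$, one can settle all but at most $W/Q$ of them by making $O(p\log Q)$ comparisons. In particular, $O(p\log(2W))$ comparisons settle them all.*

*Proof.* It is enough to treat $Q=2$ and repeat on the unsettled part. Associate to each $z_i-z_j-c$ the four relations stating that it is $\ge0$, $>0$, $\le0$, $<0$. Let $\mu$ be uniform on these $4W$ relations.

Apply Proposition 3, then apply it to the image of $\mu$ on the remaining variables, and so on until no variable is left. At stage $j\ge1$ use $\varepsilon_j=1/(16j^2)$. The number of comparisons is $O(\sum_jp\,2^{-j}j^4)=O(p)$.

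Since $\sum_j\varepsilon_j<1/8$, at most $W/2$ of the true relations fail to end as TRUE. By (a), a relation ending as TRUE holds at all consistent points. A comparison is settled when this happens to all the true relations among its four. //

## 3. FINDING A BASIS WITH LITTLE CANCELLATION

We return to linear forms on $\mathbb R^N$. If $B$ is a basis of the space of forms and $h=\sum_{b\in B}c_b(h)\,b$, set

$$\|h\|_{B,y}=\sum_{b\in B}|c_b(h)|\,|b(y)|.$$

This is a seminorm in $h$, and it is at least $|h(y)|$. We call $h$ *tame* for $(B,y)$ if

$$\|h\|_{B,y}\le4N\,|h(y)|.$$

Tameness plays the part of a large margin in [8]: rough information about the ratios of the $b(y)$ determines the sign of a tame form.

PROPOSITION 4. *For every nonempty finite list $H$ of forms there is a spanning list $\Sigma$ of $O(N)$ forms with the following property. For every basis $B\subset\Sigma$ and every $y$, if all members of $\Sigma$ are tame for $(B,y)$, then so are at least half the members of $H$.*

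*Proof.* Let $\Sigma$ consist of the $N$ coordinate forms and $2aN$ independent uniform draws from $H$, where $a\ge16$ is an integer. The positions of $B$ in $\Sigma$ can be chosen in at most $(3ea)^N$ ways. Fix them and condition on the forms in those positions. At least $aN$ independent draws remain.

On each of the $2^N$ closed orthants defined by $B$, the function $y\mapsto\|h\|_{B,y}$ is linear. There the tameness of $h$ depends on the signs of the two linear functions $\|h\|_{B,y}\pm4Nh(y)$. By (2), as $y$ varies, the set of forms that are not tame has at most $(16ea)^N$ intersections with any $2aN$ forms.

By (3) with $\varepsilon=1/2$, the required property fails with probability at most $2(48e^2a^2\,2^{-a/4})^N$. This is less than 1 for a large constant $a$. //

A basis of nearly maximal determinant expresses all the other vectors with bounded coefficients (see, e.g., [11]). We need such a basis among the forms $s/|s(y)|$, $s\in\Sigma$, although the normalizing factors are unknown and may have any orders of magnitude.

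PROPOSITION 5. *Let $\Sigma$ be a spanning list of $O(N)$ forms. With $O(N\log N)$ linear tests one can find the signs of its members at $y$, and a basis $B\subset\Sigma$ such that all members of $\Sigma$ are tame for $(B,y)$.*

*Proof.* Test every member of $\Sigma$. Among those vanishing at $y$ choose a basis $B_0$ of their span. We shall include $B_0$ in the final basis, which makes all the vanishing members tame. If all members vanish we are done.

Let $\Sigma_+$ be the list of the other members, with signs changed so that they are positive at $y$. The terms belonging to $B_0$ contribute nothing to the seminorm. We therefore work modulo the span of $B_0$, and for the rest of the proof a basis means a basis of this quotient space, taken from $\Sigma_+$. It has at most $N$ elements.

*First stage.* Start from any basis $B$, and take each $s\in\Sigma_+$ in turn. Put

$$t_b=|c_b(s)|\,b(y),\qquad t=\sum_{b\in B}t_b\ge s(y)>0.$$

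Split $B$ into two nearly equal parts, keep a part with the larger sum of the $t_b$, and repeat. Each step is one linear test. After at most $\lceil\log N\rceil$ tests we have an element $b$ with $t_b\ge t/(2N)$. Exchange $b$ for $s$, obtaining a basis $B'$. Solving for $b$ gives

$$\|b\|_{B',y}=\frac{s(y)+t-t_b}{|c_b(s)|}\le\frac{2t}{t_b}\,b(y)\le4N\,b(y).$$

Consequently $\|h\|_{B',y}\le4N\|h\|_{B,y}$ for every $h$. Moreover $\|s\|_{B',y}=s(y)$. After $O(N\log N)$ tests in all, the last basis $B$ satisfies

$$\|s\|_{B,y}\le\Lambda\,s(y)\quad(s\in\Sigma_+),\qquad\Lambda=(4N)^{|\Sigma|}. \tag{4}$$

*Second stage.* We now reduce the factor $\Lambda$ to $4N$. Consider the matrix

$$A_{sb}(y)=c_b(s)\,\frac{b(y)}{s(y)}\qquad(s\in\Sigma_+,\ b\in B).$$

By (4), its entries have absolute value at most $\Lambda$. For $X\subset\Sigma_+$ with $|X|=|B|$, let $\Delta_X(y)$ be the absolute value of the minor with rows $X$. Then $\Delta_B=1$, and

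$$\Delta_X(y)=\big|\det(c_b(s))_{s\in X,\,b\in B}\big|\;\frac{\prod_{b\in B}b(y)}{\prod_{s\in X}s(y)}. \tag{5}$$

Let $K=\lceil N\log(N!\,\Lambda^N)\rceil$. Use Corollary 1 to compare every nonzero $|A_{sb}(y)|$ with every threshold $2^{j/N}$, where $j$ is an integer with $|j|\le K$. These are $N^{O(1)}$ comparisons in the $O(N)$ variables $\log s(y)$, so $O(N\log N)$ tests settle them all.

We claim that for any two consistent points $y,y'$,

$$\Delta_X(y)\ge1\quad\Longrightarrow\quad\Delta_X(y')\ge\tfrac12\Delta_X(y). \tag{6}$$

Indeed, some term in the expansion of the determinant at $y$ has absolute value at least $1/N!$. The absolute value of each of its factors then lies between $2^{-K/N}$ and $2^{K/N}$. Since the comparisons are settled, each of these absolute values at $y'$ is at least $2^{-1/N}$ times what it is at $y$. The absolute value of the term is a fixed positive multiple of (5), and (6) follows.

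Choose any consistent point $y'$, and let $X$ maximize $\Delta_X(y')$. This requires no test. The largest minor is at least 1 at both $y$ and $y'$, so two applications of (6) give

$$\Delta_X(y)\ge\tfrac12\max_{X'}\Delta_{X'}(y')\ge\tfrac14\max_{X'}\Delta_{X'}(y).$$

In particular $X$ is a basis. If $s\in\Sigma_+\setminus X$ and $s=\sum_{b\in X}\gamma_b\,b$, Cramer's rule and (5) yield

$$\frac{|\gamma_b|\,b(y)}{s(y)}=\frac{\Delta_{X-b+s}(y)}{\Delta_X(y)}\le4.$$

Hence every member of $\Sigma$ is tame for the basis $X\cup B_0$. //

## 4. ALGORITHM

The preceding results fit together in the following decision tree.

**Algorithm** (for the signs of $h_1,\dots,h_m$ at an unknown $y\in\mathbb R^N$).

*Initialization.* Let $H$ be the list $h_1,\dots,h_m$.

*Step 1.* Remove from $H$ all forms whose signs are settled. If $H$ is empty, stop. Otherwise take the list $\Sigma$ given by Proposition 4.

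*Step 2.* By Proposition 5, find the signs of the members of $\Sigma$, and a basis $B\subset\Sigma$ for which they are all tame.

*Step 3.* For $h\in H$ put $t_b(h)=|c_b(h)\,b(y)|$. It is known which of these numbers vanish. For each ordered pair of nonzero ones belonging to the same $h$, list the comparisons

$$t_b(h)\quad\text{against}\quad\frac{j}{8N^2}\,t_{b'}(h),\qquad j=1,\dots,8N^2. \tag{7}$$

Apply Corollary 1 to the whole list, with $Q=32N^4$ and the variables $\log|b(y)|$, $b(y)\ne0$. Return to Step 1.

*Proof of Theorem 2.* One cycle uses $O(N\log N)$ tests. We show that it settles at least a quarter of $H$, so that $O(\log m)$ cycles suffice.

The list in Step 3 has at most $8N^4|H|$ members, of which at most $|H|/4$ remain unsettled. At least half of $H$ is tame for $(B,y)$. So at least a quarter of the forms are tame and have all their comparisons (7) settled. Let $h$ be one of them.

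If all $t_b(h)$ vanish, then $h$ vanishes at every consistent point. Otherwise let $t_*$ be a largest term at $y$. On the consistent points we have

$$\frac{h}{t_*}=\sum_{b\in B}\pm\frac{t_b(h)}{t_*},$$

with fixed signs. By tameness, the left side has absolute value at least $1/(4N)$ at $y$. By (7), each ratio on the right changes by at most $1/(8N^2)$ when $y$ is replaced by another consistent point. The sum changes by at most $1/(8N)$, and the sign of $h$ is settled. //

Theorem 2 and Proposition 1 give the upper bound in the second line of Theorem 1.

We now return to (P). In the terminology of [16], if $S\subset D$ is a simplex with all its vertices outside $G$, then $S\setminus G$ is an *elementary piece*. A concave function attains its minimum over such a piece at a vertex of $S$.

COROLLARY 2. *Let $D$ be nonempty and bounded, and let $m,n\ge2$. Then $D\setminus G$ is a union of elementary pieces produced by a tree of bisections and passages to faces, with $O(n^2\log n\log m)$ bisections on each path.*

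*Proof.* Theorem 2 and Proposition 1 divide $D$ into simplices. While one of them has an edge with $g>0$ at one end and $g<0$ at the other, bisect this edge at a zero of $g$, as in [16]. This adds at most $n$ to the depth.

A resulting simplex with $g\ge0$ at all its vertices gives an elementary piece. Any other has $g\le0$ at all its vertices. By convexity, its part outside $G$ lies in the face spanned by the vertices where $g=0$. This face, if nonempty, gives an elementary piece. //

## 5. AN EXAMPLE REQUIRING DEEP PARTITIONS

Proposition 2 charges a path for the parameters of a single face, and so cannot give more than order $n^2$. In the following example new parameters are revealed along the path, each time chosen so that the current cone is independent of them.

Let $N\ge4$, $k=\lfloor N/4\rfloor$ and $d=N-2k$.

PROPOSITION 6. *For every integer $L\ge1$,*

$$\beta(n,N^{6L})\ge kL(d-1)-Nd.$$

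*Proof.* Let $T=\beta(n,N^{6L})$. We may assume $T\le LN^2$, since otherwise the inequality is clear.

The assertion that every system of at most $N^{6L}$ forms has an admissible tree of depth at most $T$ is a first-order sentence about ordered fields. Indeed, there are finitely many shapes of tree and choices of indices in (1), and the interior of a cone is given by $\lambda_i>0$ for all $i$. By the Tarski–Seidenberg principle, the sentence also holds over the real closed field of Puiseux series, with real coefficients, in a positive infinitesimal $\varepsilon$ ([2], Chapter 2). We work over this field.

A nonzero linear form $\psi$ in $u=(u_1,\dots,u_d)$ can be written as $\varepsilon^\nu\bar\psi$ plus terms of higher order, where $\bar\psi$ is a nonzero real form. We call $\varepsilon^\nu\bar\psi$ its *leading term*, and put $\operatorname{ord}\psi=\nu$ and $\operatorname{ord}0=\infty$. Scalars are treated in the same way. If $u$ is real and $\bar\psi(u)>0$, then $\psi(u)>0$.

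*The polyhedron.* Take real forms $\ell_s(u)$, $0\le s\le LN^4$, whose coefficients are positive and jointly algebraically independent over $\mathbb Q$. For a set $E$ of indices define

$$\alpha_E=\sum_{s\in E}\varepsilon^s,\qquad V_E=\sum_{s\in E}\varepsilon^s\ell_s,\qquad W_E=\frac12\sum_{r,s\in E}\varepsilon^{r+s}\ell_{\max(r,s)}.$$

If every element of $E$ is smaller than every element of $F$, then

$$V_{E\cup F}=V_E+V_F,\qquad W_{E\cup F}=W_E+\alpha_EV_F+W_F. \tag{8}$$

Write $y=(u,v_1,w_1,\dots,v_k,w_k)$. Let $M$ be the part of the nonnegative orthant where

$$h_{j,E}(y)=w_j-W_E(u)-\alpha_E\,\big(v_j-V_E(u)\big)\ge0$$

for all $j\le k$ and all $E$ with $0\in E$ and $|E|\le L$. The number of constraints is at most $k(eN^4)^L\le N^{6L}$.

For a tuple $\mathbf E=(E_1,\dots,E_k)$ of index sets containing 0, of any sizes, let $y_{\mathbf E}(u)$ be the point with $v_j=V_{E_j}(u)$ and $w_j=W_{E_j}(u)$. We claim that

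$$y_{\mathbf E}(u)\in M\quad\text{for every real }u>0. \tag{9}$$

The constraint $h_{j,E}$ vanishes at this point if $E=E_j$. Otherwise let $s$ be the least index at which $E$ and $E_j$ differ, and let $F$ and $F'$ be their respective parts from $s$ onward. By (8),

$$h_{j,E}\circ y_{\mathbf E}=W_{F'}-W_F-\alpha_F(V_{F'}-V_F).$$

Whether $s\in F$ or $s\in F'$, the leading term is $\frac12\varepsilon^{2s}\ell_s$. This proves (9).

*The path.* Take an admissible tree for $M$ of depth at most $T$. We descend in it while building a tuple $\mathbf E$. After $t$ steps, each $E_j$ will lie in $\{0,\dots,tN^2\}$. An *extension* is then any tuple obtained from $\mathbf E$ by adding indices greater than $tN^2$, possibly none. We maintain two properties of the forms $\lambda_i$ defining the current cone.

(A) The form $\lambda_i\circ y_{\mathbf E'}$ has the same leading term $\varepsilon^{\nu_i}\bar\lambda_i$ for all extensions $\mathbf E'$.

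(B) All the $\bar\lambda_i$ are positive on some nonempty open set $\Omega$ of real vectors $u>0$.

At the root these hold with $E_j=\{0\}$. Let $\Phi$ be the field generated over $\mathbb Q$ by the coefficients of $\bar\lambda_1,\dots,\bar\lambda_N$, and let $\tau$ be its transcendence degree. Always $0\le\tau\le Nd$.

Suppose the next bisection is given by $\varphi=\lambda_p-\theta\lambda_q$. We add to $\mathbf E$ at most one index from the block $tN^2<s\le(t+1)N^2$. We do this so that $\varphi\circ y_{\mathbf E'}$ has the same leading term, with real form $\bar\varphi$, for all later extensions $\mathbf E'$.

I. Suppose the leading terms given by (A) for $\lambda_p$ and $\theta\lambda_q$ are different. They then determine that of $\varphi$, and we add nothing. The form $\bar\varphi$ is $\bar\lambda_p$, $-\bar\theta\bar\lambda_q$ or $\bar\lambda_p-\bar\theta\bar\lambda_q$.

II. Suppose they are equal, so that $\bar\lambda_p=\bar\theta\bar\lambda_q$. By (8), for the extension $E_j'=E_j\cup F_j$ we have

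$$\varphi\circ y_{\mathbf E'}=\varphi_0+\sum_j\big(a_jV_{F_j}+b_jW_{F_j}\big),\qquad\varphi_0=\varphi\circ y_{\mathbf E}, \tag{10}$$

with scalars $a_j,b_j$ independent of the extension. If all these scalars vanish, then $\varphi$ depends on $u$ alone and $\varphi_0=\varphi\ne0$, so we add nothing. Otherwise put

$$\omega(s)=\min\Big\{s+\min_j\operatorname{ord}a_j,\ \ 2s+\min_j\operatorname{ord}b_j\Big\}. \tag{11}$$

This function is finite and strictly increasing. If all indices in the $F_j$ are at least $s$, the sum in (10) has order at least $\omega(s)$. Hence, when $\operatorname{ord}\varphi_0<\omega((t+1)N^2+1)$, we can again add nothing.

In the remaining case, $\operatorname{ord}\varphi_0>\omega(s)$ throughout the block. Choose $s$ in the block such that the two entries in (11) differ and the $d$ coefficients of $\ell_s$ are algebraically independent over $\Phi$.

Such an $s$ exists. The first condition excludes at most one index. If the second excludes $r$ indices, their $rd$ coefficients have transcendence degree at most $r(d-1)$ over $\Phi$. Thus $rd\le\tau+r(d-1)$, so $r\le Nd$. Finally $Nd+1<N^2$, because $d\le N-2$.

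Add $s$ to a set $E_j$ for which the minimum in (11) is attained. In every later extension, exactly one term of (10) has the least order $\omega(s)$. It gives $\bar\varphi=\gamma\ell_s$ with a fixed real $\gamma\ne0$.

In all cases $\bar\varphi\ne0$. Shrink $\Omega$ so that $\bar\varphi$ has a constant nonzero sign on it, and pass to the successor corresponding to that sign. Properties (A) and (B) are preserved.

*The count.* Let $\Phi'$ be the new field. In each case the discarded form $\bar\lambda_p$ or $\bar\lambda_q$ can be recovered from the new forms and $\bar\theta$. Hence $\Phi\subset\Phi'(\bar\theta)$, and $\tau$ decreases by at most 1. When an index $s$ is added, $\Phi'(\bar\theta,\gamma)$ contains both $\Phi$ and the coefficients of $\ell_s$, so $\tau$ increases by at least $d-2$. If $\kappa$ indices have been added when we reach a leaf $S$, it follows that

$$Nd\ge\kappa(d-1)-T. \tag{12}$$

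Take $u\in\Omega$. By (A) and (B), the point $y_{\mathbf E}(u)$ is interior to $S$, and by (9) it lies in $M$. Admissibility gives $S\subset M$. If some $E_j$ had at most $L$ elements, then $h_{j,E_j}$ would be a nonzero constraint vanishing at an interior point of $S$, which is impossible. So each $E_j$ has received at least $L$ indices, and $\kappa\ge kL$. The Proposition now follows from (12). //

*End of the proof of Theorem 1.* For $N\ge4$ we have $k\ge N/7$ and $d-1\ge N/4$, so that

$$\beta(n,N^{6L})\ge(L/28-1)N^2.$$

Given $m\ge n$, put $L=\lfloor\log m/(6\log N)\rfloor$. If $L\ge56$, then $\beta(n,m)\ge LN^2/56$, which is the required bound. If $L<56$, then $\log m/\log n$ is bounded by an absolute constant, and the estimate $\beta(n,m)\ge n^2/4$ from Proposition 2 suffices. //

*Remark.* The upper bound gives a partition of $D$ into at most $m^{O(n^2\log n)}$ generalized simplices, where the estimate of [16] is $2^{mn}$. Our lower bounds concern depth only. We do not claim that this bound on the number of simplices is sharp.
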